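# MINIMUM DISPARITY ESTIMATION: EFFICIENCY UP TO THE BREAKDOWN POINT

Claude

*Autonomous unpublished manuscript*

## Abstract

Park and Basu (2004) studied the efficiency of kernel-based minimum disparity estimators in clean samples and, separately, their boundedness under contamination. We show that efficiency itself can persist up to the breakdown point. We consider smooth, well-identified models on $\mathbb R^d$ with common support, a class of disparities containing theirs and the Hellinger distance, and any nonrandom bandwidth with $h\to0$ and $nh^d\to\infty$. Outliers, chosen after the clean data are seen, may form any fraction bounded below one half at which the disparity has positive curvature. If their score-weighted overlap with the true density is $o(n^{-1/2})$, the unmodified estimator matches an efficient estimator based on the clean data alone if and only if its smoothing bias is $o(n^{-1/2})$. If the overlap merely tends to zero, it still attains the local Bahadur exponent of the clean sample, with no condition on the bias. We also prove converse results on the overlap.

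*Key Words and Phrases:* Minimum disparity, oracle efficiency, breakdown point, moderate deviations, residual adjustment function.

## 1. Introduction

Let $\{f_\theta:\theta\in\Theta\}$, $\Theta\subseteq\mathbb R^p$, be a family of Lebesgue densities on $\mathbb R^d$. A minimum disparity estimator (MDE) selects the member of the family closest to a kernel estimate of the data density. Two properties recommend it: it can be efficient when there are no outliers, and it stays bounded when there are many. These properties concern different samples, and they leave open how accurate the estimator is when the outliers are present.

The efficiency theory began with Beran (1977) for the Hellinger distance and Lindsay (1994) for general disparities in discrete models. Park and Basu (2004, Theorem 3.4) treated continuous models and bounded residual adjustment functions. Kuchibhotla and Basu (2015, 2017) widened the class of disparities. Tamura and Boos (1986) and Hooker (2016) obtained multivariate limit theorems containing a bias term. All of these results concern a sample from one fixed distribution. Under remote contamination, Simpson (1987), Park and Basu (2004, Theorem 4.1) and Roy *et al.* (2023) established breakdown points, but not limit distributions.

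The closest results under a fixed fraction of outliers concern other estimators. Fujisawa and Eguchi (2008) showed that the bias of a $\gamma$-divergence estimator is small when a weighted overlap between the contamination and the model is small. Berenguer-Rico *et al.* (2023) proved that least trimmed squares is efficient in a normal model with remote outliers when their number is known. Klooster and Nielsen (2025) showed that redescending location M-estimators can behave as they would on the clean data, where they are not fully efficient.

For uncontaminated samples, large deviations of MDEs were studied by Vidyashankar and Collamore (2021), and Collamore and Vidyashankar (2025) announced work on their Bahadur efficiency. Inglot and Kallenberg (2003) treated moderate deviations of minimum contrast estimators near the model.

Here we prove an expansion of the MDE, Theorem 3.3, which is uniform over the outliers and whose remainder is exponentially negligible. It holds under the assumptions of Section 2. These require a smooth, well-identified model with common support, an outlier fraction bounded below $1/2$, and a vanishing overlap between the outliers and the true density. The estimator is not told the number of outliers. The main consequences are as follows.

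1. If the score-weighted overlap is $o(n^{-1/2})$, the MDE is as efficient as if the outliers had been identified and removed, exactly when its smoothing bias is $o(n^{-1/2})$. In symmetric location models with a symmetric kernel this bias is zero, in every dimension.
2. The MDE has the Gaussian tail exponent of the clean sample at every vanishing scale that dominates $n^{-1/2}$, the bias and the weighted overlap. It attains the local Bahadur exponent with no rate condition on the bias or the overlap.
3. For the disparities of Park and Basu, the overlap rate in the first statement is best possible among all symmetric estimators. This needs at least order $\sqrt n$ outliers and a score that is bounded and nonconstant on some ball.

With no outliers, the expansion gives a corrected form of Theorem 3.4 of Park and Basu, whose bandwidth condition overlooks a bias of order $h^2$.

Section 2 gives the assumptions and two deterministic lemmas. Section 3 proves the expansion and its corollaries. Section 4 contains the converse results, including exact distance thresholds for a normal mean. Section 5 discusses the disparities covered and the limits of the results.

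## 2. Minimum disparity estimation

The data consist of $N=n-m$ independent observations $X_1,\dots,X_N$ with density $f=f_{\theta_0}$ and distribution $F$, together with $m$ outliers $Y=(Y_1,\dots,Y_m)$. The number $m=m_n$ is nonrandom, and we put $\pi=\pi_n=N/n$. The kernel estimate based on all $n$ points is $g_n=\pi\tilde g_n+k_Y$, where

$$
\tilde g_n(x)=\frac1{Nh^d}\sum_{i=1}^N w\Big(\frac{x-X_i}{h}\Big),\qquad
k_Y(x)=\frac1{nh^d}\sum_{j=1}^m w\Big(\frac{x-Y_j}{h}\Big).
$$

For a convex function $C$, the disparity is $\rho_C(g,q)=\int C(g/q-1)\,q$, with integrand $C'(\infty)g$ where $q=0$. Its residual adjustment function is $A(\delta)=(\delta+1)C'(\delta)-C(\delta)$. We write $a(y)=A(y-1)$, so that $a'(y)=yC''(y-1)$. The MDE $\hat\theta(Y)$ is any global minimizer of $\theta\mapsto\rho_C(g_n,f_\theta)$.

Put $s=\sqrt f$. The letters $K$ and $c$ denote positive constants that may change from line to line. We assume the following throughout.

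**(D)** $C$ is strictly convex and twice continuously differentiable on $(-1,\infty)$, with $C(0)=C'(0)=0$ and $C''(0)=1$. The function $a'$ is locally Lipschitz on $(0,\infty)$. The functions $\sqrt y\,a'(y)$ and $B(y)=2ya'(y)-a(y)$ are bounded.

**(M1)** The set $\mathcal X=\{f_\theta>0\}$ does not depend on $\theta$. The map $\theta\mapsto f_\theta$ is $L_1$-continuous, and $f_\theta\neq f$ for $\theta\ne\theta_0$. For every $\eta>0$, the set $\{\theta:\int\min(f_\theta,f)\ge\eta\}$ is compact.

**(M2)** The point $\theta_0$ is interior to $\Theta$. There is a score $u$, zero outside $\mathcal X$, with $I=\int uu^Tf$ finite and nonsingular, such that
$$R_t=\sqrt{f_{\theta_0+t}}-s-\tfrac12t^Tu\,s$$
satisfies $\|R_t\|_2=o(|t|)$. For small $t$ we have $|R_t|\le|t|^2R$, where $sR\in L_1$. If $A$ is unbounded, then also $R\in L_2$.

**(K)** The kernel $w$ is a bounded density vanishing outside a cube $(-\ell/2,\ell/2)^d$. The bandwidth $h=h_n$ is nonrandom, $h\to0$ and $nh^d\to\infty$.

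**(O)** All $\pi_n$ lie in a compact set $\Pi\subset(1/2,1]$ on which $a'>0$. If $\Theta$ is compact, $\Pi\subset(0,1]$ suffices. The outliers range over a nonempty set $\mathcal Y_n$ of configurations with
$$\nu_n=\sup_{Y\in\mathcal Y_n}\int\min(k_Y,f)\to0 .$$

The last condition is the sample version of the asymptotic singularity assumption A1 of Park and Basu (2004). It is trivial when $m=0$. Our bounds are uniform over $\mathcal Y_n$, so $Y$ may depend on the clean data in any way. Assumption (M2) implies $\int uf=0$ (van der Vaart 1998, Theorem 7.2).

By (D), $C''(y-1)\le Ky^{-3/2}$. Hence $C(-1)$ and $C'(\infty)$ are finite, and $a$ and $B$ extend continuously to zero with $B(0)=-a(0)=C(-1)$. Moreover,

$$|a(y)-a(y')|\le K|\sqrt y-\sqrt{y'}|. \tag{1}$$

The modulus of continuity $A^*(z)=\sup_{y\ge0}\{a(y+z)-a(y)\}$ therefore satisfies

$$c\min(z,1)\le A^*(z)\le K\sqrt z. \tag{2}$$

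We call the disparity *of bounded type* if $A$ and $A'$ are bounded. In that case $A^*(z)\le K\min(z,1)$. Define the *weighted overlap* by

$$\omega(Y)=\int A^*(k_Y/f)\,|u|f,\qquad \omega_n=\sup_{Y\in\mathcal Y_n}\omega(Y).$$

Here and below, integrals involving division by $f$ are over $\mathcal X$. Up to constants, $\omega(Y)$ is $\int|u|\min(k_Y,f)$ for the bounded type and $\int|u|\sqrt{k_Yf}$ for the Hellinger distance. Finally, for $\pi\in\Pi$ and integrable $g\ge0$, put

$$U_\pi(g)=\frac1{\pi a'(\pi)}\int\{a(g/f)-a(\pi)\}\,uf .$$

**LEMMA 2.1.** *Let $g_j=\pi_jq_j+k_j$ and $q_j$ be densities, where $\pi_j\in\Pi$, $k_j\ge0$, and $\int|q_j-f|+\int\min(k_j,f)\to0$. Then $\rho_C(g_j,f_\theta)$ has a minimizer for large $j$, and any minimizers $\theta_j$ converge to $\theta_0$.*

PROOF. Let $\psi(y)=C(-1)+C'(\infty)y-C(y-1)$. This function is strictly concave and strictly increasing, with $\psi(0)=0$ and $\psi(y)/y\to0$ as $y\to\infty$. Put $\Phi(x,y)=y\psi(x/y)$, $\Phi(x,0)=0$, and $\Lambda(g,q)=\int\Phi(g,q)$. For densities,
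$$\rho_C(g,q)=C(-1)+C'(\infty)-\Lambda(g,q).$$

The function $\Phi$ is continuous, concave, nonnegative, homogeneous of degree one, and zero on both axes. It is therefore nondecreasing and subadditive in each argument. Continuity on the segment $x+y=1$ shows that for each $\eta>0$ there is $K_\eta$ with
$$\Phi(x,y)\le\eta(x+y)+K_\eta\min(x,y).$$
Thus, among functions of bounded mass, $\Lambda(g,q)\to0$ whenever $\int\min(g,q)\to0$. By subadditivity, $\Lambda$ is uniformly $L_1$-continuous in each argument. Jensen's inequality gives $\Lambda(g,f_\theta)\le\psi(\int g)$, and also $\Lambda(\pi f,f_\theta)<\psi(\pi)$ for $\theta\ne\theta_0$.

Take any points $\theta_j$ with $\Lambda(g_j,f_{\theta_j})\ge\Lambda(g_j,f)$, and any subsequence along which $\pi_j\to\pi$. Since $\Lambda(g_j,f)\ge\Lambda(\pi_jq_j,f)\to\psi(\pi)$, we have

$$\psi(\pi)\le\Lambda(\pi f,f_{\theta_j})+\Lambda(k_j,f_{\theta_j})+o(1). \tag{3}$$

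The second term on the right is at most $\psi(1-\pi_j)$. If $\pi>1/2$, the first is therefore bounded away from zero, and (M1) confines $\theta_j$ to a compact set. For compact $\Theta$ this confinement is automatic.

Pass to a further subsequence with $\theta_j\to\theta^*$. For $M\ge1$,
$$\int\min(k_j,f_{\theta^*})\le M\int\min(k_j,f)+\int_{\{f_{\theta^*}>Mf\}}f_{\theta^*}.$$
The last integral vanishes as $M\to\infty$, because the support is common. Hence $\Lambda(k_j,f_{\theta_j})\to0$, and (3) forces $\theta^*=\theta_0$.

It follows that the sets $\{\theta:\rho_C(g_j,f_\theta)\le\rho_C(g_j,f)\}$ shrink to $\theta_0$. They eventually lie in a compact ball inside $\Theta$, where the minimum is attained by continuity. □

**LEMMA 2.2.** *For every $\eta>0$ there is $\gamma>0$ with the following property. Let $g=\pi q+k$ and $q$ be densities, where $\pi\in\Pi$, $k\ge0$, and $\int|q-f|+\int\min(k,f)\le\gamma$. Then $\rho_C(g,f_\theta)$ has a minimizer, and every minimizer $\theta$ satisfies*
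$$|\theta-\theta_0-I^{-1}U_\pi(g)|\le\eta\,|U_\pi(g)|.$$

PROOF. Take sequences as in Lemma 2.1 and put $U_j=U_{\pi_j}(g_j)$. It suffices to prove that $\theta_j-\theta_0=I^{-1}U_j+o(|U_j|)$.

Both $q_j/f-1$ and $\min(k_j/f,1)$ tend to zero in $L_1(F)$. Thus $g_j/f-\pi_j\to0$ in $F$-measure. On $\mathcal X$, let $Z_j=s\{a(g_j/f)-a(\pi_j)\}$. We claim that

$$\int|Z_j|H\to0\qquad\text{for }H=R\text{ and for }H=|u|s. \tag{4}$$

Outside $E_j=\{x\in\mathcal X:|g_j/f-\pi_j|>\eta\}$, the contribution is at most $K\eta\int sH$. If $A$ is bounded, the contribution of $E_j$ is at most $K\int_{E_j}sH$. Otherwise $|Z_j|\le K(s+\sqrt{g_j})$ by (1), and we add $K(\int_{E_j}H^2)^{1/2}$ to this bound. These terms vanish because $F(E_j)\to0$. This proves (4), and in particular $U_j\to0$.

For fixed $g\ge0$, the map $r\mapsto r^2C(g/r^2-1)$ has first derivative $-2r\,a(g/r^2)$ and second derivative $2B(g/r^2)$. Let $t=t_j\to0$ and $D=\sqrt{f_{\theta_0+t}}-s$, so that $-2\int sD=\int D^2$. Taylor's formula on $\mathcal X$ gives

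$$\rho_C(g_j,f_{\theta_0+t})-\rho_C(g_j,f)=-2\int Z_jD+\int\{\bar B_j+a(\pi_j)\}D^2,$$

where $\bar B_j=2\int_0^1(1-\tau)B\big(g_j/(s+\tau D)^2\big)\,d\tau$.

The difference $\bar B_j-B(\pi_j)$ is bounded and tends to zero in $F$-measure. Also $D^2\le|t|^2|u|^2f/2+2R_t^2$, and $B(\pi)+a(\pi)=2\pi a'(\pi)$. Together with (M2) and (4), these facts yield

$$\frac{\rho_C(g_j,f_{\theta_0+t})-\rho_C(g_j,f)}{\pi_ja'(\pi_j)}=-t^TU_j+\tfrac12t^TIt+o(|t|^2).$$

Comparing the minimizer $\hat t=\theta_j-\theta_0$ with $t=0$ gives $|\hat t|\le K|U_j|$. Comparing it with $t^*=I^{-1}U_j$ then gives $(\hat t-t^*)^TI(\hat t-t^*)=o(|U_j|^2)$. □

## 3. Consistency and asymptotic normality

Call $t_n$ a *scale* if $n^{-1/2}\le t_n\to0$. Write $\xi_n=o_e(t_n)$ if

$$\frac1{Nt_n^2}\log P(|\xi_n|>\eta t_n)\to-\infty\qquad\text{for every }\eta>0,$$

using outer probability where needed. This property is preserved under finite sums. It implies $\xi_n=o_P(t_n)$, and is equivalent to it when $t_n=n^{-1/2}$.

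Let $P_N$ be the empirical measure of the clean observations, and put

$$f_h=E\tilde g_n,\qquad \bar u_N=P_Nu,\qquad L_n=(P_N-F)\big(u\,1\{|u|\le1/t_n\}\big).$$

A variance calculation shows that $L_n=\bar u_N+o_P(n^{-1/2})$. Because $t_n$ times the truncated score is bounded, dominated convergence gives

$$\frac1{Nt_n^2}\log E\exp(Nt_n\tau^TL_n)\to\tfrac12\tau^TI\tau,\qquad\tau\in\mathbb R^p. \tag{5}$$

Under (K), $\int|f_h-f|\le E\int|\tilde g_n-f|\to0$ for every density $f$ (Devroye and Györfi 1985, Chapter 3, Theorem 1). The bounded differences inequality then shows that, for each $\gamma>0$ and all large $n$,

$$P\Big(\int|\tilde g_n-f|>\gamma\Big)\le e^{-N\gamma^2/8}. \tag{6}$$

The next lemma is our main probabilistic tool. It needs no smoothness or tail condition on $f$. Its proof combines negative association (Joag-Dev and Proschan 1983) with the averaging device of Hoeffding (1963).

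**LEMMA 3.1.** *Let $\Psi(x,r)$ be measurable and locally absolutely continuous in $r\ge0$, with $\Psi(x,\sqrt{f_h(x)})=0$ and*
$$|\partial_r\Psi(x,r)|\le\lambda(x)+\mu(x)\,|r-\sqrt{f_h(x)}|,$$
*where $\lambda\in L_2$ and $\mu\in L_2\cap L_\infty$. Put $S=\int\Psi(x,\sqrt{\tilde g_n(x)})\,dx$. There are constants $K,c$, depending only on $w$ and $d$, such that*

$$\log Ee^{\tau(S-ES)}\le K\tau^2\Big(\frac{\|\lambda\|_2^2}{N}+\frac{\|\mu\|_2^2}{N^2h^d}\Big)\qquad\text{whenever }|\tau|\,\|\mu\|_\infty\le cN .$$

PROOF. Split $\partial_r\Psi$ into four functions of constant sign, each bounded either by $\lambda$ or by $\mu|r-\sqrt{f_h}|$. By Hölder's inequality we may treat them separately. We may thus assume that $\tau\Psi(x,\cdot)$ is monotone, in the same direction for all $x$, and that $\lambda=0$ or $\mu=0$.

We may also restrict $x$ to a bounded set on which $\lambda$ is bounded. Indeed, the restricted integrals are bounded by $\sqrt2\|\lambda\|_2+\|\mu\|_\infty$ and converge to $S$.

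*Step 1: a product inequality.* Let $x_1,\dots,x_J$ be distinct points of a translate of $\ell h\mathbb Z^d$. Let $G_1,\dots,G_J$ be positive functions, all nondecreasing or all nonincreasing. Then

$$E\prod_jG_j(\tilde g_n(x_j))\le\prod_jEG_j(\tilde g_n(x_j)). \tag{7}$$

To see this, note that one observation contributes to $(\tilde g_n(x_j))_j$ a nonnegative vector $(V_j)$ with at most one nonzero coordinate. Condition on the sum $(z_j)$ of the other contributions, and put $e_j=EG_j(z_j+V_j)/G_j(z_j)-1$. The conditional expectation of the product is $(1+\sum_je_j)\prod_jG_j(z_j)$.

If $(V_j)$ is replaced by a vector with the same marginals and independent coordinates, the factor $1+\sum_je_j$ becomes $\prod_j(1+e_j)$. This is no smaller, since the $e_j$ exceed $-1$ and have a common sign. Replacing the $N$ contributions one at a time proves (7).

*Step 2: averaging.* Put $\Delta_x=\Psi(x,\sqrt{\tilde g_n(x)})-E\Psi(x,\sqrt{\tilde g_n(x)})$ and $v_0=(\ell h)^d$. The variable $S-ES$ is the average, over $y\in[0,\ell h)^d$, of $v_0\sum_{j\in\mathbb Z^d}\Delta_{y+\ell hj}$. Convexity of $Z\mapsto\log Ee^Z$ and (7) give

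$$\log Ee^{\tau(S-ES)}\le v_0^{-1}\int\log Ee^{\tau v_0\Delta_x}\,dx. \tag{8}$$

*Step 3: a pointwise bound.* Let $\sigma^2=\|w\|_\infty/(Nh^d)$. The variable $\tilde g_n(x)/\sigma^2$ is a sum of independent variables in $[0,1]$, with mean $z=f_h(x)/\sigma^2$. Its Chernoff exponent at $y$, in either tail, is at least
$$y\log(y/z)-y+z\ge(\sqrt y-\sqrt z)^2 .$$
Hence $\xi=(\sqrt{\tilde g_n(x)}-\sqrt{f_h(x)})/\sigma$ satisfies $P(|\xi|\ge y)\le2e^{-y^2}$.

The standard sub-Gaussian and sub-exponential bounds (Vershynin 2018, Sections 2.5–2.7) now give $\log Ee^{Z-EZ}\le K\alpha^2$ in each of two cases: when $|Z|\le\alpha|\xi|$, and when $|Z|\le\alpha\xi^2$ with $\alpha\le c$. Apply the first with $\alpha=|\tau|v_0\lambda(x)\sigma$ and the second with $\alpha=|\tau|v_0\mu(x)\sigma^2/2$. Since $v_0\sigma^2=\ell^d\|w\|_\infty/N$, substitution in (8) proves the lemma. □

**LEMMA 3.2.** *Let $\kappa\in\{0,1\}$. Let $e_n$ be Lipschitz functions on $[0,\infty)$ with $e_n(1)=0$ and*
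$$|e_n'(z)-2\kappa|\le K\min(|z-1|,1)\quad\text{a.e.} \tag{9}$$
*Let $\zeta$ be a real function with $|\zeta|\le|u|$, and put $S_n=\int\zeta f\,e_n(\sqrt{\tilde g_n/f})$. Then, for every scale $t_n$,*

$$\Xi_n:=S_n-ES_n-\kappa(P_N-F)\big(\zeta1\{|u|\le1/t_n\}\big)=o_e(t_n).$$

PROOF. Fix $\gamma>0$ and $\tau\in\mathbb R$. Choose a continuous, compactly supported $v$ with $\int(\zeta-v)^2f\le\gamma^2$. Consider the function $\zeta f\,e_n(r/s)-\kappa vr^2$, whose first term is taken as zero outside $\mathcal X$. Its derivative in $r$ is

$$\zeta s\{e_n'(r/s)-2\kappa\}+2\kappa(\zeta-v)s-2\kappa v(r-s).$$

By (9) and the inequality $|\zeta|\le|\zeta-v|+|v|$, this is at most $K|\zeta-v|s+K|v||r-s|$ in absolute value. After subtracting the value at $r=\sqrt{f_h}$, we can apply Lemma 3.1 with

$$\lambda=K|\zeta-v|s+K|v|\,|\sqrt{f_h}-s|,\qquad\mu=K|v|.$$

Here $\limsup\|\lambda\|_2\le K\gamma$. Put $\Xi_n'=S_n-ES_n-\kappa\int v(\tilde g_n-f_h)$. Since $t_n\to0$ and $Nh^d\to\infty$, we obtain

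$$\limsup_n\frac1{Nt_n^2}\log Ee^{\tau Nt_n\Xi_n'}\le K\tau^2\gamma^2. \tag{10}$$

Next, $\Xi_n-\Xi_n'=\kappa(P_N-F)\xi_n$, where
$$\xi_n(x)=\int v(x+hz)w(z)\,dz-\zeta(x)1\{|u(x)|\le1/t_n\}.$$
The functions $t_n\xi_n$ are uniformly bounded, $|\xi_n|\le\|v\|_\infty+|u|$, and $\xi_n\to v-\zeta$ pointwise. By dominated convergence,

$$\frac1{Nt_n^2}\log Ee^{\tau Nt_n(P_N-F)\xi_n}\le\frac1{t_n^2}\int\big(e^{\tau t_n\xi_n}-1-\tau t_n\xi_n\big)f\to\frac{\tau^2}2\int(v-\zeta)^2f .$$

The Cauchy–Schwarz inequality now extends (10) to $\Xi_n$. As $\Xi_n$ does not depend on $v$, we may let $\gamma\to0$. The limit superior is thus at most zero for every $\tau$, and Markov's inequality completes the proof. □

We now define the *smoothing bias* $b_n$, the *outlier shift* $\Delta(Y)$, and a second-order quantity $\beta_n$:

$$b_n=E\,U_\pi(\pi\tilde g_n),\qquad\Delta(Y)=U_\pi(\pi f+k_Y),$$

$$\beta_n=\int|u|\big(\sqrt{f_h}-\sqrt f\big)^2+\int|u|\min\Big(f,\frac1{nh^d}\Big).$$

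None of these depends on the clean observations. Suprema over $\mathcal Y_n$ below include all minimizers, and are infinite if a minimizer fails to exist.

**THEOREM 3.3.** *Assume* (D), (M1), (M2), (K) *and* (O). *Then $b_n\to0$ and $\omega_n\to0$. If $\beta_n<\infty$, then $|b_n-\int uf_h|\le K\beta_n$. Let $t_n$ be any scale with $|b_n|+\omega_n=O(t_n)$.*

(i) *If $\omega_n=o(t_n)$, then*
$$\sup_{Y\in\mathcal Y_n}\big|\hat\theta(Y)-\theta_0-I^{-1}(L_n+b_n)\big|=o_e(t_n).$$

(ii) *If $\beta_n=o(t_n)$, then*
$$\sup_{Y\in\mathcal Y_n}\Big|\hat\theta(Y)-\theta_0-I^{-1}\Big(L_n+\int uf_h+\Delta(Y)\Big)\Big|=o_e(t_n).$$

PROOF. Put $W_n=U_\pi(\pi\tilde g_n)$. By (1) and the Cauchy–Schwarz inequality, $|W_n|\le K(\int|\tilde g_n-f|)^{1/2}$. Hence $b_n\to0$. By (2), for $0<\eta\le1$,

$$\omega(Y)\le K\sqrt\eta\int|u|f+K\Big(\int_{\{k_Y>\eta f\}}|u|^2f\Big)^{1/2}.$$

Since $F(k_Y>\eta f)\le\nu_n/\eta$, it follows that $\omega_n\to0$.

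*The clean part.* We have $W_n=\int uf\,e_n(\sqrt{\tilde g_n/f})$, where
$$e_n(z)=\frac{a(\pi z^2)-a(\pi)}{\pi a'(\pi)},\qquad e_n'(z)=\frac{2z\,a'(\pi z^2)}{a'(\pi)}.$$
By (D) and (O), the derivative is bounded, is Lipschitz on $[1/2,2]$, and equals $2$ at $z=1$, uniformly in $n$. So (9) holds with $\kappa=1$. Applying Lemma 3.2 to each coordinate gives

$$W_n=L_n+b_n+o_e(t_n). \tag{11}$$

With $\sigma^2$ as in Lemma 3.1, $\operatorname{Var}\tilde g_n(x)\le\sigma^2f_h(x)$. Therefore $E(\sqrt{\tilde g_n}-\sqrt{f_h})^2\le\min(2f_h,\sigma^2)$. Using $f_h\le2f+2(\sqrt{f_h}-s)^2$, we get

$$E\int|u|\big(\sqrt{\tilde g_n}-s\big)^2\le K\beta_n. \tag{12}$$

By (9), $|e_n(z)-(z^2-1)|\le K(z-1)^2$. Together with (12) and $\int uf=0$, this proves $|b_n-\int uf_h|\le K\beta_n$.

*The outliers.* By the definition of $A^*$,

$$|U_\pi(g_n)-W_n|\le K\omega(Y),\qquad|\Delta(Y)|\le K\omega(Y). \tag{13}$$

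The first bound suffices for (i). For (ii), let $\chi(x)=\min(x^2,|x|)$ and
$$\Gamma(y,z)=a(\pi y+z)-a(\pi y)-a(\pi+z)+a(\pi).$$
We claim that, for $0<\eta\le1/2$ and all $y,z\ge0$,

$$|\Gamma(y,z)|\le K\eta A^*(z)+K\eta^{-1}\chi(\sqrt y-1). \tag{14}$$

By (1), we always have $|\Gamma|\le K|\sqrt y-1|$. This proves (14) if $|\sqrt y-1|\ge\eta$. By (2), it also proves (14) if $|\sqrt y-1|<\eta$ and $z\ge1$. In the remaining case, write $\Gamma=\int_0^z\{a'(\pi y+r)-a'(\pi+r)\}\,dr$. The local Lipschitz property of $a'$ gives $|\Gamma|\le K\eta z$, and (14) follows from (2).

Apply (14) with $y=\tilde g_n/f$ and $z=k_Y/f$. With $Q_n=\int|u|f\,\chi(\sqrt{\tilde g_n/f}-1)$, we obtain

$$\sup_{Y\in\mathcal Y_n}|U_\pi(g_n)-W_n-\Delta(Y)|\le K\eta\omega_n+K\eta^{-1}Q_n. \tag{15}$$

Lemma 3.2 with $\kappa=0$ gives $Q_n-EQ_n=o_e(t_n)$, and (12) gives $EQ_n\le K\beta_n$. In case (ii), since $\eta$ is arbitrary, the left side of (15) is therefore $o_e(t_n)$.

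*The minimizer.* Let $c_n(Y)$ be $b_n$ in case (i) and $\int uf_h+\Delta(Y)$ in case (ii). We have shown that $|c_n(Y)|\le Kt_n$ and
$$V_n:=\sup_{Y\in\mathcal Y_n}|U_\pi(g_n)-L_n-c_n(Y)|=o_e(t_n).$$
Fix $\eta\in(0,1)$. By (6) and (O), Lemma 2.2 applies to all $Y\in\mathcal Y_n$ simultaneously, outside an event of probability at most $e^{-c_\eta N}$. When it applies,

$$\sup_{Y\in\mathcal Y_n}\big|\hat\theta(Y)-\theta_0-I^{-1}\{L_n+c_n(Y)\}\big|\le KV_n+\eta(|L_n|+Kt_n).$$

The exceptional event is negligible because $c_\eta/t_n^2\to\infty$. By (5), $\limsup_n(Nt_n^2)^{-1}\log P(|L_n|>Mt_n)$ tends to $-\infty$ as $M\to\infty$. Letting $\eta\to0$ proves both assertions. □

Call the MDE *oracle efficient over* $\mathcal Y_n$ if

$$\sup_{Y\in\mathcal Y_n}\big|\hat\theta(Y)-\theta_0-I^{-1}\bar u_N\big|=o_P(n^{-1/2}). \tag{16}$$

This is the expansion of an efficient estimator that is given only the clean observations. In the next two corollaries, $\hat\theta_n$ denotes a measurable MDE computed with any random choice of $Y\in\mathcal Y_n$. It is defined arbitrarily when no minimizer exists.

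**COROLLARY 3.4.** *Under the assumptions of Theorem 3.3, suppose that $\sqrt n\,\omega_n\to0$. Then the following are equivalent:*

(a) *$\sqrt n\,b_n\to0$;*

(b) *the MDE is oracle efficient over $\mathcal Y_n$;*

(c) *$\sqrt N(\hat\theta_n-\theta_0)$ converges in distribution to $N(0,I^{-1})$.*

*If $\sqrt n\,\beta_n\to0$, condition* (a) *is equivalent to $\sqrt n\int uf_h\to0$. If $f_\theta(x)=f_0(x-\theta)$ with $f_0$ and $w$ even, then $b_n=0$, so* (b) *and* (c) *hold for every bandwidth satisfying* (K).

PROOF. Apply Theorem 3.3(i) with $t_n=n^{-1/2}+|b_n|$. Uniformly in $Y$,
$$\hat\theta(Y)-\theta_0=I^{-1}(\bar u_N+b_n)+o_P(n^{-1/2}+|b_n|).$$
Thus (a) implies (b), and (b) implies (c). Under (c), tightness forces $\sqrt n\,b_n$ to be bounded, and the zero mean of the limit then forces (a).

The second assertion follows from $|b_n-\int uf_h|\le K\beta_n$. In the location model, $E\,a(\pi\tilde g_n/f)$ is even about $\theta_0$ and $uf$ is odd, so $b_n=0$. □

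Write $|x|_I=(x^TIx)^{1/2}$.

**COROLLARY 3.5.** *Under the assumptions of Theorem 3.3, put $r_n=n^{-1/2}+|b_n|+\omega_n$.*

(i) *If $t_n\to0$ and $t_n/r_n\to\infty$, then*
$$\frac1{Nt_n^2}\log P\big(|\hat\theta_n-\theta_0|_I>t_n\big)\to-\frac12 .$$

(ii) *With no further condition on the bandwidth or the outliers,*
$$\lim_{t\downarrow0}\limsup_{n\to\infty}\Big|\frac1{Nt^2}\log P\big(|\hat\theta_n-\theta_0|_I>t\big)+\frac12\Big|=0 .$$

PROOF. By (5) and the Gärtner–Ellis theorem, $I^{-1}L_n/t_n$ satisfies a large deviation principle with speed $Nt_n^2$ and rate $|x|_I^2/2$. By Theorem 3.3(i), $(\hat\theta_n-\theta_0)/t_n$ is exponentially equivalent to this sequence. It therefore satisfies the same principle (Dembo and Zeitouni 1998, Theorems 2.3.6 and 4.2.13). This proves (i).

If (ii) fails, there are $\eta>0$ and $t^{(j)}\downarrow0$ such that, for each $j$, the absolute value exceeds $\eta$ for infinitely many $n$. Since $r_n\to0$, we can choose such indices $n_1<n_2<\cdots$ with $r_{n_j}\le t^{(j)}/j$. Taking $t_{n_j}=t^{(j)}$, and $t_n=\sqrt{r_n}$ otherwise, contradicts (i). □

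REMARK. Suppose that the Kullback–Leibler divergence of $f_\theta$ from $f$ is asymptotic to $|\theta-\theta_0|_I^2/2$. Then the exponent $1/2$ in (ii) is the largest possible for a consistent estimator based on the $N$ clean observations (Bahadur 1960). The MDE attains it without knowing which observations are clean.

REMARK. (Relation to Theorem 3.4 of Park and Basu.) Take $m=0$, $d=1$, a common support and nonsingular $I$. Their compactness, continuity and identifiability assumptions give (M1). Their domination conditions (I)–(III) give (M2), by dominated convergence and the identity
$$2sR_t=(f_{\theta_0+t}-f-t^Tuf)-\big(\sqrt{f_{\theta_0+t}}-s\big)^2 .$$
The first term of $\beta_n$ is $n^{-1/2}$ times the quantity $T_2$ that their proof needs to vanish. Their conditions (e) and (f) make the second term $o(n^{-1/2})$, as one sees by splitting its integral at $|x|=\alpha_n$. Their condition (g) and the smoothness of $w$ are not needed here.

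The condition $\sqrt n\int uf_h\to0$, however, cannot be omitted. As printed, their (e) is required for every sequence $\alpha_n\to\infty$, which excludes all densities with unbounded support. If (e)–(g) are instead required for one sequence, their hypotheses hold for the model $N(0,\theta^2)$ with $\theta_0=1$, $h=n^{-1/5}$ and $\alpha_n=(3\log n)^{1/2}$.

In this model $u=x^2-1$, $I=2$ and $\int uf_h=h^2\sigma_w^2$, where $\sigma_w^2$ is the variance of the even kernel. Taylor's formula gives

$$|f_h-f|\le Kh^2(1+x^2)e^{K|x|}f, \tag{17}$$

so $\beta_n=O\{h^4+(\log n)^{3/2}/(nh)\}$. Theorem 3.3(ii) with $t_n=h^2$ yields $\hat\theta_n-1=h^2\sigma_w^2/2+o_P(h^2)$. Hence $\sqrt n(\hat\theta_n-1)\to\infty$ in probability. By Corollary 3.4, the bandwidths $h=n^{-\alpha}$ with $1/4<\alpha<1/2$ do give efficiency.

## 4. Breakdown point analysis

We now ask whether the conditions on the outliers can be relaxed. For translation equivariant estimators in a location model, the fraction $1/2$ cannot be reached, by the usual argument (Donoho and Huber 1983). If $m=N$, the samples $(X,X+z)$ and $(X,X-z)$ are translates of each other up to order. The estimate is therefore in error by at least $|z|/2$ on one of them, while both overlaps vanish as $|z|\to\infty$.

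The next theorem shows that the rate $\omega_n=o(n^{-1/2})$ cannot be relaxed by changing the estimator.

**THEOREM 4.1.** *Assume* (M2) *and* (K), *and let the disparity satisfy* (D) *and be of bounded type. Suppose that $u$ is bounded, and not $F$-almost surely constant, on some open ball. Suppose also that $\liminf m/\sqrt n>0$ and $\liminf N/n>0$. For any $c_0>0$, let $\mathcal Y_n$ consist of the configurations with at most $c_0\sqrt n$ distinct points and*
$$\int\min(k_Y,f)+\omega(Y)\le c_0n^{-1/2}.$$
*Then no estimator that is a symmetric function of the $n$ observations satisfies* (16).

PROOF. Inside a compact subset of the ball, choose disjoint sets $E_0,E_1$ of positive probability on which $u$ has different conditional means $\mu_0,\mu_1$. Fix a small $\gamma>0$. Form $X'$ from $X=(X_1,\dots,X_N)$ as follows. Independently for each $i$ with $X_i\in E_0$, replace $X_i$, with probability $\gamma/\{\sqrt N F(E_0)\}$, by a fresh draw from $F(\cdot\mid E_1)$.

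The $X_i'$ are independent with density
$$f\,\Big[1+\frac{\gamma}{\sqrt N}\Big\{\frac{1_{E_1}}{F(E_1)}-\frac{1_{E_0}}{F(E_0)}\Big\}\Big].$$
The likelihood ratio of $X'$ with respect to $X$ has second moment at most $(1+K/N)^N$. So events whose probability vanishes under the law of $X$ also have vanishing probability under the law of $X'$.

Let $r$ be the number of replacements. Chebyshev's inequality gives, in probability,

$$r/\sqrt N\to\gamma,\qquad\sqrt N\{\bar u_N(X')-\bar u_N(X)\}\to\gamma(\mu_1-\mu_0)\ne0. \tag{18}$$

For small $\gamma$, we have $r\le m$ with probability tending to one. Let $Y$ consist of the $r$ new values and $m-r$ copies of a point $z$. Let $Y'$ consist of the $r$ discarded values and $m-r$ copies of $z$. Then $(X,Y)$ and $(X',Y')$ agree up to order.

Recall that $A^*(y)\le K\min(y,1)$, and that $\min(y,1)$ is subadditive. In either configuration, the $r$ points contribute at most $Kr/n$ to the two overlaps, since their kernels are eventually supported in the ball. The copies of $z$ contribute at most $K\int(1+|u|)f$, taken over a cube of side $\ell h$ about $z$. This is below $1/n$ for a sufficiently distant $z$.

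Hence, for small $\gamma$, both $Y$ and $Y'$ belong to $\mathcal Y_n$ with probability tending to one. Under (16), the common value of the estimator would be within $o_P(n^{-1/2})$ of both $\theta_0+I^{-1}\bar u_N(X)$ and $\theta_0+I^{-1}\bar u_N(X')$. This contradicts (18). □

A small overlap does not require the outliers to be far away.

**COROLLARY 4.2.** *Let $f_\theta(x)=f_0(x-\theta)$ satisfy* (M1) *and* (M2), *with $f_0$ even and $(1+|u|)f$ bounded. Let $w$ be an even kernel as in* (K), *let the disparity satisfy* (D) *and be of bounded type, and let $\pi_n\in\Pi$ as in* (O). *Given $1\le J_n=o(\sqrt n)$, take $h^d=n^{-3/4}J_n^{-1/2}$. Then the MDE is oracle efficient over all configurations with at most $J_n$ distinct points, wherever they lie.*

PROOF. We have $h\to0$ and $nh^d\to\infty$. The function $k_Y$ vanishes outside a set of measure at most $J_n(\ell h)^d$. Therefore $\nu_n+\omega_n\le KJ_nh^d=o(n^{-1/2})$, and Corollary 3.4 applies. □

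Thus nearly half of the sample may be placed at $o(\sqrt n)$ sites in the centre of the data. Under the hypotheses of Theorem 4.1, no symmetric estimator can allow $c_0\sqrt n$ sites.

For remote outliers and a normal mean, the required distance can be determined exactly.

**THEOREM 4.3.** *Consider the model $N(\theta,1)$ with $\theta_0=0$, an even kernel as in* (K), *and $h=n^{-\alpha}$ with $1/8<\alpha<1/2$. Let the disparity satisfy* (D), *and let $m/n\to\epsilon\in(0,1/2)$ with $C''(-\epsilon)>0$. Let $\mathcal Y_n$ consist of all configurations with $\min_j|Y_j|\ge z_n\ge0$. Then the MDE is oracle efficient over $\mathcal Y_n$ if and only if*

(i) *$z_n^2-\log n\to\infty$, for a disparity of bounded type;*

(ii) *$z_n^2-2\log n-\log\log n\to\infty$, for the Hellinger distance.*

PROOF. Here $f=\phi$ is the standard normal density, $u(x)=x$, and $b_n=\int uf_h=0$. By (17),
$$\beta_n=O\{h^4+(\log n)/(nh)\}=o(n^{-1/2}).$$

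*Sufficiency.* Decreasing $z_n$ enlarges $\mathcal Y_n$, so we may assume that $z=z_n\le\log n$. Then $zh\to0$. Since $k_Y$ vanishes on $|x|<z-\ell h$, we have $\nu_n\to0$. In cases (i) and (ii) respectively,

$$\omega_n\le K\int_{|x|>z-\ell h}|x|\phi\le K\phi(z),\qquad
\omega_n\le K\Big(\int_{|x|>z-\ell h}x^2\phi\Big)^{1/2}\le K\{z\phi(z)\}^{1/2}. \tag{19}$$

The stated conditions make these bounds $o(n^{-1/2})$, and Corollary 3.4 applies.

*Necessity.* If the condition fails, there are a constant $M$ and a subsequence along which $z_n\le z$. Here $z^2=\log n+M$ in case (i), and $z^2=2\log n+\log\log n+M$ in case (ii). Restrict attention to configurations in $J=[z,z+1/z]$. For these, $\nu_n\to0$, and the bounds in (19) are of exact order $n^{-1/2}$. By Theorem 3.3(ii), it suffices to find such a configuration with $\Delta(Y)\ge cn^{-1/2}$.

Draw the $Y_j$ independently and uniformly from $J$. For $x$ in the middle third of $J$, the variable $k_Y(x)$ has mean $mz/n$ and variance at most $Kz/(nh)$. For large $n$ it therefore exceeds $\epsilon z/2$ with probability at least $1/2$. On that event, $a(\pi+k_Y/\phi)-a(\pi)$ is at least $c$ in case (i), and at least $c(z/\phi)^{1/2}$ in case (ii).

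The integrand of $\Delta(Y)$ is nonnegative everywhere, and $\phi(x)\ge c\phi(z)$ on $J$. Hence $E\Delta(Y)$ is at least $c\phi(z)$ in case (i), and at least $c\{z\phi(z)\}^{1/2}$ in case (ii). Both are of order $n^{-1/2}$, so a configuration with the required property exists. □

REMARK. The clean sample extends to about $(2\log n)^{1/2}$. A disparity of bounded type thus remains efficient with outliers well inside its range, in a region holding $n^{1/2-o(1)}$ clean observations. The Hellinger distance requires the outliers to lie beyond that range.

## 5. Disparities in this class

Park and Basu (2004, Section 5) require $C$ to be thrice differentiable, and require, among other things, that $A(\delta)$, $A'(\delta)$, $(\delta+1)A'(\delta)$ and $(\delta+1)A''(\delta)$ be bounded. Since $\sqrt y\,a'(y)\le\max\{a'(y),ya'(y)\}$, every such disparity satisfies (D) and is of bounded type. The Hellinger distance is outside their class, but it satisfies (D) with $B\equiv2$. Table 1 lists three examples. Each has $a'>0$ on $(0,\infty)$, so the curvature condition in (O) is automatic.

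Table 1: Three disparities satisfying (D).

| Disparity | $C(\delta)$ | $a'(y)$ | Order of $A^*(z)$ |
|---|---|---|---|
| Blended weight chi-square, $0<\alpha<1$ | $\delta^2/\{2(1+\alpha\delta)\}$ | $y/(1-\alpha+\alpha y)^3$ | $\min(z,1)$ |
| Generalized negative exponential, $\alpha>0$ | $(e^{-\alpha\delta}-1+\alpha\delta)/\alpha^2$ | $ye^{-\alpha(y-1)}$ | $\min(z,1)$ |
| Hellinger | $2(\sqrt{1+\delta}-1)^2$ | $y^{-1/2}$ | $\sqrt z$ |

When the conditions of Corollary 3.4 hold, these disparities have the same limit distribution. Theorem 4.3 separates them by the amount of overlap they tolerate, and it favours a bounded residual adjustment function. Its thresholds describe the MDE, and we do not claim that they are optimal among all estimators.

Three limits of the results should be noted. The bandwidth is nonrandom. The outliers are added to an independent clean sample, so data-dependent deletion of clean observations is not covered. Finally, when $b_n$ is much larger than $n^{-1/2}$, as can happen in multivariate scale problems, Theorem 3.3 gives the leading error and Corollary 3.5 remains valid, but we do not derive a limit distribution about the biased centre.

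### References

Bahadur, R. R. (1960). On the asymptotic efficiency of tests and estimates. *Sankhyā*, **22**, 229–252.

Beran, R. (1977). Minimum Hellinger distance estimates for parametric models. *Annals of Statistics*, **5**, 445–463.

Berenguer-Rico, V., Johansen, S., and Nielsen, B. (2023). A model where the least trimmed squares estimator is maximum likelihood. *Journal of the Royal Statistical Society B*, **85**, 886–912.

Collamore, J. F. and Vidyashankar, A. N. (2025). Large deviations and Bahadur efficiency for general divergence-based estimators. Abstract, International Conference on Robust Statistics.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*, 2nd edition. Springer.

Devroye, L. and Györfi, L. (1985). *Nonparametric Density Estimation: The $L_1$ View*. Wiley.

Donoho, D. L. and Huber, P. J. (1983). The notion of breakdown point. In *A Festschrift for Erich L. Lehmann*, 157–184. Wadsworth.

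Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. *Journal of Multivariate Analysis*, **99**, 2053–2081.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, **58**, 13–30.

Hooker, G. (2016). Consistency, efficiency and robustness of conditional disparity methods. *Bernoulli*, **22**, 857–900.

Inglot, T. and Kallenberg, W. C. M. (2003). Moderate deviations of minimum contrast estimators under contamination. *Annals of Statistics*, **31**, 852–879.

Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Annals of Statistics*, **11**, 286–295.

Klooster, J. and Nielsen, B. (2025). On (in)consistency of M-estimators under contamination. arXiv:2502.09145.

Kuchibhotla, A. K. and Basu, A. (2015). A general set up for minimum disparity estimation. *Statistics and Probability Letters*, **96**, 68–74.

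Kuchibhotla, A. K. and Basu, A. (2017). On the asymptotics of minimum disparity estimation. *TEST*, **26**, 481–502.

Lindsay, B. G. (1994). Efficiency versus robustness: The case for minimum Hellinger distance and related methods. *Annals of Statistics*, **22**, 1081–1114.

Park, C. and Basu, A. (2004). Minimum disparity estimation: Asymptotic normality and breakdown point results. *Bulletin of Informatics and Cybernetics*, **36**, 19–33.

Roy, S., Sarkar, A., Ghosh, A., and Basu, A. (2023). Asymptotic breakdown point analysis for a general class of minimum divergence estimators. arXiv:2304.07466.

Simpson, D. G. (1987). Minimum Hellinger distance estimation for the analysis of count data. *Journal of the American Statistical Association*, **82**, 802–807.

Tamura, R. N. and Boos, D. D. (1986). Minimum Hellinger distance estimation for multivariate location and covariance. *Journal of the American Statistical Association*, **81**, 223–229.

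van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Vidyashankar, A. N. and Collamore, J. F. (2021). Rare event analysis for minimum Hellinger distance estimators via large deviation theory. *Entropy*, **23**, 386.
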